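# Covering programs with flow costs: a short proof of the logarithmic approximation ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bar-Ilan, Kortsarz and Peleg studied the class $ILP^s$ of covering programs in which 0–1 variables buy supplies, a capacitated network carries the supplies to the demands, and both purchases and transport are paid for. For integral data with nonnegative costs and supplies, they obtained an $O(\log M+\log m)$-approximation, where $m$ is the number of rows and $M$ is the largest number in the instance. This paper gives a short proof of that bound by means of a simpler algorithm. The algorithm charges a penalty for unmet demand, buys any element that pays for itself, and doubles the penalty until all demand is met. Its ratio is at most $2H(B)$, where $B\le mM$ is the total demand and $H$ is the harmonic function. Raising the penalty more slowly gives $(1+\varepsilon)H(B)$ for any fixed $\varepsilon>0$. The only result assumed is that integral minimum cost flows can be found in polynomial time.

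*Keywords:* Approximation algorithms; Submodular covers; Minimum cost flow; Local search

## 1. Introduction

The logarithmic ratio of the greedy algorithm for weighted set cover [4] was extended to submodular cover problems by Wolsey [14]. Bar-Ilan, Kortsarz and Peleg [2] carried it over to two classes of programs involving flow costs. In the class $ILP^c$ the cost of the flow is limited by a budget, and in the class $ILP^s$ it is part of the objective function. Their main theorem [2, Theorem 4.3] gives a polynomial time $O(\log M+\log m)$-approximation for $ILP^s$.

The proof in [2] has three layers. Two functions, one measuring the amount of flow and the other its cost, are shown to be submodular by separate arguments. Wolsey's theorem is applied to each in turn, which handles $ILP^c$. Finally, a binary elimination procedure searches for a suitable budget.

The present paper replaces these layers by one loop, governed by one inequality. Allow demand to go unmet at a penalty of $t$ per unit, and buy elements, in any order, as long as a purchase lowers the total cost. When no such purchase remains, the unmet demand $d$ satisfies

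$$t\cdot d\le \mathrm{OPT}.$$

Hence doubling $t$ adds at most OPT to the total cost. The doublings made while $t\le \mathrm{OPT}/B$ contribute only a geometric series, and once $t>\mathrm{OPT}$ the integer $d$ is zero. Only about $\log_2 B$ doublings lie in between. Thus there is no need for a gain-to-cost selection rule, for Wolsey's theorem, or for a search over budgets or estimates of OPT. The resulting ratio is also independent of the costs and capacities.

The closest later results known to us all rest on gain-to-cost selection. Kortsarz and Nutov [8] treat source location with flow-cost bounds, and retain the two greedy phases. Li and Khuller [10] give a greedy algorithm for machine activation, which yields ratio $1+\ln k$ for nonmetric capacitated facility location with $k$ unit-demand clients. Nutov, Kortsarz and Shalom [12] analyze a greedy rule for minimizing the sum of a decreasing function and a subadditive one. Applied to $ILP^s$, their approach would need an inequality such as our Lemma 3.1, then their greedy analysis, and also a fixed penalty tuned to the unknown optimum.

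The ingredients of our proof have precedents. Lemma 3.1 is the familiar supermodularity of flow cost, a version of which is the subject of the appendix of [2]. Decomposing the difference of two flows, so as to bound the service cost when no addition helps, comes from local search for facility location [9, 3, 13]. A uniformly rising price for unserved clients appears in [7]. Adding profitable facilities under a gradually changing scale factor appears in [11], and local search under a rising penalty is used for facility location with outliers in [5]. The final harmonic sum is the classical one of [4]. Our contribution is the observation that the local search bound, applied at each successive penalty, already proves the whole theorem.

Sections 2 and 3 contain the complete proof for $ILP^s$. Section 4 shows that the same loop handles $ILP^c$, and Section 5 gives an application and a lower bound. The theorem in [2] is phrased for a particular algorithm, Multi-Phase, so Appendix A also derives the guarantee for that algorithm from our lemmas.

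## 2. Preliminaries

### 2.1. The programs

Let $\mathcal U=\{1,\dots,n\}$ be a set of *elements*. A program of the class $ILP^s$ asks to minimize $c\cdot x+l\cdot y$ subject to

$$Ax+Ny\ge b,\qquad x\in\{0,1\}^n,\qquad 0\le y\le\gamma. \tag{1}$$

Here $A=(a_{vi})$ is a nonnegative $m\times n$ matrix. The $m\times q$ matrix $N$ is the incidence matrix of a directed graph on the rows: the column of an arc has $+1$ at its head, $-1$ at its tail, and zeros elsewhere. The vectors $c$, $l$ and $\gamma$ are nonnegative. All data are integers, except that entries of $\gamma$ may be infinite.

Let $M$ be the largest absolute value of a finite number in the instance, and let

$$B=\sum_v\max\{b_v,0\}\le mM,\qquad H(k)=\sum_{j=1}^k\frac1j .$$

For $S\subseteq\mathcal U$, write $x^S$ for its characteristic vector, $c(S)$ for $c\cdot x^S$, and $S+i$ for $S\cup\{i\}$. We consider feasible programs, and fix an optimal solution $(x^{S^*},y^*)$, of value OPT.

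### 2.2. The penalty network

Start with the graph of $N$, whose *original* arcs have capacities $\gamma$ and costs $l$. Add a vertex $s$. Given a *penalty* $t\ge0$, add for each row $v$:

- for each element $i$, a *supply* arc $s\to v$ *owned* by $i$, of capacity $a_{vi}$ and cost $0$;
- a *penalty* arc $s\to v$, of infinite capacity and cost $t$;
- a *waste* arc $v\to s$, of infinite capacity and cost $0$.

A *flow* assigns nonnegative values to the arcs, within their capacities, so that each row $v$ has net inflow $b_v$. It is an *$S$-flow* if it vanishes on the supply arcs owned by elements outside $S$. Its *shortage* is its total value on the penalty arcs.

The pair $(x^S,y)$ satisfies (1) if and only if $y$ is the restriction to the original arcs of an $S$-flow without shortage. Indeed, given such a pair, saturate the supply arcs of $S$ and send each surplus along a waste arc. Conversely, in an $S$-flow without shortage, row $v$ receives at most $(Ax^S)_v$ from $s$. The cost of such a flow is $l\cdot y$.

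**Definition 2.1.** Let $\varphi_t(S)$ be the minimum cost of an $S$-flow under penalty $t$.

The penalty and waste arcs alone carry a flow of shortage $B$. Therefore

$$\varphi_t(S)\le tB\quad\text{for all }S,\qquad\text{and also}\qquad \varphi_t(S^*)\le l\cdot y^*. \tag{2}$$

We use the following standard fact [1]. A feasible minimum cost flow problem with integral demands, integral or infinite capacities, and nonnegative rational costs has an integral optimal solution, and one can be found in polynomial time. In particular, OPT is an integer of polynomial length, and it is the same whether or not $y$ is required to be integral.

**Observation 2.2.** *Let $f$ and $g$ be integral flows. Form a directed multigraph with $g(e)-f(e)$ copies of each arc $e$ for which this number is positive, and $f(e)-g(e)$ reversed copies of each other arc $e$. This multigraph splits into simple directed cycles. To apply a cycle, add one unit on its forward arcs and remove one unit from its reversed arcs. Then applying any subfamily of the cycles to $f$ gives a flow that lies between $f$ and $g$ on every arc, and applying all of them gives $g$.*

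**Proof.** The two flows have the same net inflow at every row, and hence at $s$. So every vertex of the multigraph has equal in-degree and out-degree, and simple cycles can be removed until no arc is left. Applying a cycle preserves net inflows, and moves the value on each of its arcs one unit towards $g$. □

## 3. Raising the penalty

Fix a rational $\lambda>1$. The choice $\lambda=2$ suffices for the bound of [2].

**Algorithm Raise**

1. Set $S\leftarrow\emptyset$ and $t\leftarrow 1/(B+1)$.
2. While some $i\notin S$ has $\varphi_t(S)-\varphi_t(S+i)>c_i$, add any such $i$ to $S$.
3. Compute an integral $S$-flow of cost $\varphi_t(S)$. If it has no shortage, output $x^S$ and its values $y$ on the original arcs. Otherwise set $t\leftarrow\lambda t$ and return to Step 2.

A *round* is one execution of Steps 2 and 3. For round $j=0,1,\dots$, let $t_j$ be the penalty, $S_j$ the set after Step 2, and $d_j$ the shortage found in Step 3.

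**Lemma 3.1.** *For every $t\ge0$, the function $h=\varphi_t$ satisfies*

$$h(S)-h(T)\le\sum_{i\in T\setminus S}\bigl(h(S)-h(S+i)\bigr)\qquad\text{for all }S,T\subseteq\mathcal U. \tag{3}$$

**Proof.** Take an optimal integral $S$-flow $f$, an optimal integral $T$-flow $g$, and the cycles of Observation 2.2. Call a supply arc *new* if its owner is outside $S$. Since $f$ vanishes on new arcs, a cycle can use one only in the forward direction, that is, leaving $s$. Its owner then lies in $T\setminus S$. A simple cycle leaves $s$ at most once, so it uses at most one new arc.

Group the cycles by the owner of their new arc, with one extra group for those having none. Applying the extra group to $f$ gives an $S$-flow, so its saving in cost is at most $0$. Applying the group of $i$ to $f$ gives an $(S+i)$-flow, so its saving is at most $h(S)-h(S+i)$. Since cost is linear, the savings of all the groups add up to $h(S)-h(T)$. □

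**Lemma 3.2.** *In every round, $d_j\le B$ and $t_jd_j\le\mathrm{OPT}$.*

**Proof.** Costs are nonnegative, so $t_jd_j\le\varphi_{t_j}(S_j)$. By (2), this gives $d_j\le B$. By Lemma 3.1, the stopping condition of Step 2, and (2),

$$\varphi_{t_j}(S_j)\le\varphi_{t_j}(S^*)+\sum_{i\in S^*\setminus S_j}c_i\le l\cdot y^*+c(S^*)=\mathrm{OPT}.\qquad\square$$

As $d_j$ is an integer, it is zero whenever $t_j>\mathrm{OPT}$. The algorithm therefore stops with a feasible solution in some round

$$J\le 1+\log_\lambda\bigl((B+1)(\mathrm{OPT}+1)\bigr).$$

At most $n$ elements are added during the entire run, and each test in Step 2 takes at most $n+1$ flow computations. Hence the running time is polynomial.

**Lemma 3.3.** *The output costs at most $\lambda H(B)\cdot\mathrm{OPT}$.*

**Proof.** Follow the quantity $c(S)+\varphi_t(S)$. It starts at no more than $t_0B$, and it ends at the cost of the output. Step 2 only lowers it. Raising the penalty from $t_j$ to $t_{j+1}$ increases it by at most $(t_{j+1}-t_j)d_j$, because the flow of round $j$ remains available. Since each $d_j$ is an integer between $0$ and $B$, the output costs at most

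$$t_0B+\sum_{j<J}(t_{j+1}-t_j)\,d_j=\sum_{k=1}^Bp_k,\qquad\text{where}\quad p_k=t_0+\sum_{j<J:\ d_j\ge k}(t_{j+1}-t_j).$$

If $\mathrm{OPT}=0$, then $J=0$, and the cost is an integer not exceeding $t_0B<1$, so it is zero.

Suppose that $\mathrm{OPT}\ge1$. If the sum defining $p_k$ is empty, then $p_k=t_0\le\mathrm{OPT}/k$. Otherwise let $j$ be its last index. Then $d_j\ge k$, so Lemma 3.2 gives

$$p_k\le t_{j+1}=\lambda t_j\le\lambda\cdot\mathrm{OPT}/k .$$

Summing over $k$ proves the lemma. □

Since $H(B)\le 1+\ln(mM)$, we have proved the following.

**Theorem 3.4.** *For every fixed rational $\lambda>1$ and every feasible $ILP^s$ program as in Section 2.1, Algorithm* Raise *finds in polynomial time an integral solution of cost at most $\lambda H(B)\cdot\mathrm{OPT}$. In particular, its ratio is $O(\log M+\log m)$.*

## 4. Programs with a flow-cost budget

A program of the class $ILP^c$ asks to minimize $c\cdot x$ subject to (1) and

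$$l\cdot y\le r\cdot x+\alpha,$$

where $r$ is a nonnegative integral vector and $\alpha$ is an integer. We measure the infeasibility of a set by a single function, and run the same loop on it.

Let $\delta(S)$ be the least shortage of an $S$-flow. This is $\varphi_1(S)$ for the instance with $l=0$, so $\delta$ satisfies (3). Let $L$ be the largest entry of $l$ (zero if $q=0$), and put $K=L\cdot\min\{m,q\}$.

**Lemma 4.1.** *If $\delta(S)=0$, then $\varphi_K(S)$ is the least cost of an $S$-flow without shortage.*

**Proof.** Let $g$ be an integral $S$-flow that is cheapest among those without shortage, and let $f$ be an integral $S$-flow of cost $\varphi_K(S)$. It suffices to show that no cycle of Observation 2.2 increases the cost, since then $g$ costs no more than $f$.

A penalty arc can occur in a cycle only reversed, and then it saves $K$. Such a cycle has at most $\min\{m,q\}$ original arcs, which add at most $K$. If a cycle has no penalty arc, then undoing it in $g$ gives another $S$-flow without shortage. That flow is no cheaper than $g$, so again the cycle does not increase the cost. □

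Write $r(S)=r\cdot x^S$ and $z^+=\max\{z,0\}$, and define

$$\psi(S)=\delta(S)+\bigl(\varphi_K(S)-r(S)-\alpha\bigr)^+ .$$

This is a nonnegative integer, computable in polynomial time. By Lemma 4.1, it is zero exactly when $x^S$ extends to a feasible solution. One more flow computation then finds an integral $y$.

**Lemma 4.2.** *If $h$ satisfies (3), then $h$ is nonincreasing and $h^+$ satisfies (3). Consequently $\psi$ satisfies (3).*

**Proof.** Taking $T\subseteq S$ in (3) shows that $h$ is nonincreasing. So in (3) for $h^+$, every term on the right is nonnegative, while the left side is at most $h^+(S)$. This settles the case $h(S)\le0$. It also settles the case where $h(S+i)\le 0$ for some $i\in T\setminus S$, since that term equals $h^+(S)$. In the remaining case, passing from $h$ to $h^+$ leaves the right side unchanged and does not increase the left side.

Finally, the function $-r(S)-\alpha$ satisfies (3) because $r\ge0$, and (3) is preserved under sums. □

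**Corollary 4.3.** *Feasible $ILP^c$ programs, with data as above, can be approximated in polynomial time with ratio $2H(\psi(\emptyset))=O(\log M+\log m)$.*

**Proof.** Run Algorithm Raise with $\lambda=2$, replacing $\varphi_t(S)$ by $t\psi(S)$, the shortage by $\psi(S)$, and $B$ by $\psi(\emptyset)$. Let $T$ be an optimal set, so that $\psi(T)=0$. Lemma 4.2 and the stopping condition of Step 2 give $\psi(S_j)\le\psi(\emptyset)$ and $t_j\psi(S_j)\le c(T)$.

These are the two conclusions of Lemma 3.2, with $c(T)$ as the optimum. The running time bound and the proof of Lemma 3.3 now apply to the quantity $c(S)+t\psi(S)$. Lastly, $\psi(\emptyset)\le B+KB+|\alpha|\le3m^2M^2$. □

This recovers [2, Corollary 3.2].

## 5. Applications

The applications in [2] are obtained by writing each problem as an $ILP^s$ or $ILP^c$ program, so Theorem 3.4 and Corollary 4.3 can be substituted for the results used there. We illustrate with capacitated facility location.

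Each facility has an opening cost and a capacity, and may be opened once. Each client has a demand, which may be split among facilities. Each permitted facility–client pair has a cost per unit served. All these numbers are nonnegative integers, and no triangle inequality is assumed.

Give each facility an element and a row with right-hand side $0$, and let the element supply that row with the facility's capacity. Give each client a row whose right-hand side is its demand. Represent each permitted pair by an arc of infinite capacity from facility to client. Then $B$ is the total demand.

**Corollary 5.1.** *For every fixed $\varepsilon>0$, capacitated facility location with splittable integral demands of total $B$ has a polynomial time $(1+\varepsilon)H(B)$-approximation.*

Set cover on $B$ points is a special case of this problem. For every fixed $\varepsilon>0$, it is NP-hard to approximate set cover within $(1-\varepsilon)\ln B$ [6]. Thus the coefficient of $\ln B$ in Theorem 3.4 and Corollary 5.1 cannot be brought below $1$ unless $\mathrm P=\mathrm{NP}$.

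**Related problems.** The ratio given for this problem in [2] depends on the largest cost in the instance. For unit demands, the ratio $1+\ln B$ is due to Li and Khuller [10], who also allow the opening cost to be any nondecreasing function of the load. We claim no new bound for that case.

## Appendix A. The algorithm of Bar-Ilan, Kortsarz and Peleg

We show that our lemmas also give the guarantee for Algorithm Multi-Phase itself. The greedy estimate below is the standard one [4, 14], and the case analysis of the search follows [2]. Nothing above depends on this appendix.

### A.1. The two greedy phases

Let $h$ be a nonnegative integer-valued set function. The *greedy procedure* for $h$ repeatedly adds an element that lowers $h$ at the least cost per unit, until $h=0$.

**Claim A.1.** *If $h$ satisfies (3) and $h(T)=0$, then the greedy procedure, started from any set, reaches $h=0$ at an additional cost of at most $H(h(\emptyset))\cdot c(T)$.*

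**Proof.** Suppose that the current value is $a>0$. By (3), some element of $T$ lowers $h$ at a cost of at most $c(T)/a$ per unit. A step from $a$ to $a'$ therefore costs at most $c(T)(a-a')/a\le c(T)\bigl(H(a)-H(a')\bigr)$. These bounds telescope, and the initial value is at most $h(\emptyset)$. □

Given an integral budget $Q\ge0$, the two-phase algorithm of [2] runs the greedy procedure for $\delta$, and then continues with $(\varphi_K-Q)^+$. Up to sign and additive constants, these are its functions $f_2$ and $f_4$. For the second function this follows from Lemma 4.1, since $\delta=0$ throughout the second phase. Both functions satisfy (3), by Lemmas 3.1 and 4.2.

Let $Q^*=l\cdot y^*$. By Lemma 4.1, $Q^*=\varphi_K(S^*)$, so $Q^*$ is an integer of size at most $KB$. If $Q\ge Q^*$, then both functions vanish at $S^*$. By Claim A.1, the algorithm then returns a solution with flow cost at most $Q$ and

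$$c(S)\le\rho\cdot c(S^*),\qquad\text{where }\rho=H(B)+H(KB). \tag{A.1}$$

### A.2. The search for a budget

Algorithm Multi-Phase bisects the integer interval from $0$ to $qmL\cdot\max\{1,\max_vb_v\}$. The upper end is at least $KB$, so the interval contains $Q^*$. At the midpoint $Q$, it runs the two-phase algorithm. It keeps the upper half if the returned set has $c(S)\ge Q$, and the lower half otherwise. (An infeasible budget counts as $c(S)=\infty$; such a budget is below $Q^*$.) It finally tries the two remaining budgets, and outputs the cheapest solution seen. The running time is polynomial.

There are three cases.

1. The value $Q^*$ is never discarded. Then it is tried, and by (A.1) the resulting solution costs at most $\rho\, c(S^*)+Q^*$.
2. It is discarded with a lower half. Then $Q^*\le Q\le c(S)$, so (A.1) applies, and that solution costs at most $2c(S)\le2\rho\, c(S^*)$.
3. It is discarded with an upper half. Then $c(S)<Q\le Q^*$, and that solution costs at most $2Q^*$.

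In each case the ratio is at most $2\max\{\rho,1\}=O(\log M+\log m)$. This is the statement of [2, Theorem 4.3]. □

## References

[1] R.K. Ahuja, T.L. Magnanti, J.B. Orlin, Network Flows: Theory, Algorithms, and Applications, Prentice-Hall, Englewood Cliffs, 1993.

[2] J. Bar-Ilan, G. Kortsarz, D. Peleg, Generalized submodular cover problems and applications, Theoret. Comput. Sci. 250 (2001) 179–200.

[3] F.A. Chudak, D.P. Williamson, Improved approximation algorithms for capacitated facility location problems, Math. Programming 102 (2005) 207–222.

[4] V. Chvátal, A greedy heuristic for the set-covering problem, Math. Oper. Res. 4 (1979) 233–235.

[5] R. Dabas, A constant-factor approximation for capacitated facility location with outliers, arXiv:2611.04094, 2026.

[6] I. Dinur, D. Steurer, Analytical approach to parallel repetition, Proc. 46th ACM Symp. on Theory of Computing, 2014, pp. 624–633.

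[7] K. Jain, M. Mahdian, E. Markakis, A. Saberi, V.V. Vazirani, Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP, J. ACM 50 (2003) 795–824.

[8] G. Kortsarz, Z. Nutov, Approximating source location and star survivable network problems, arXiv:1210.4728, 2012.

[9] M.R. Korupolu, C.G. Plaxton, R. Rajaraman, Analysis of a local search heuristic for facility location problems, J. Algorithms 37 (2000) 146–188.

[10] J. Li, S. Khuller, Generalized machine activation problems, Proc. 22nd ACM-SIAM Symp. on Discrete Algorithms, 2011, pp. 80–94.

[11] M. Mahdian, Y. Ye, J. Zhang, Approximation algorithms for metric facility location problems, SIAM J. Comput. 36 (2006) 411–432.

[12] Z. Nutov, G. Kortsarz, E. Shalom, Approximating activation edge-cover and facility location problems, Proc. 44th Internat. Symp. on Mathematical Foundations of Computer Science, 2019, Article 20.

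[13] M. Pál, É. Tardos, T. Wexler, Facility location with nonuniform hard capacities, Proc. 42nd IEEE Symp. on Foundations of Computer Science, 2001, pp. 329–338.

[14] L.A. Wolsey, An analysis of the greedy algorithm for the submodular set covering problem, Combinatorica 2 (1982) 385–393.
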